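# An invariance principle for the activation of projections in primal-dual splitting with a priori information

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the primal-dual method in which each iteration is followed by projections onto closed convex sets, under the assumption that some solution lies in all of them. We call a rule for activating the projections *admissible* if its relaxations stay away from 2 and it uses the sets with frequencies bounded above and below. Examples are the cyclic, Bernoulli, irreducible Markov and greedy rules for finitely many sets, and independent sampling from an arbitrary law.

We prove that the choice among admissible rules affects neither of two basic properties. First, if one of them converges almost surely in norm from every starting point, then all of them do. Second, on any ball centered at a solution, the worst-case number of iterations needed to halve the distance to the solutions is the same for any two of them, up to a factor depending only on the rules and the step-size margins. Worst-case polynomial rates also have the same exponents. No error bound is assumed, and the results cover the classical projection methods.

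As applications, we obtain almost sure strong convergence for affine and symmetric problems, a short proof of Hundal's counterexample valid for every admissible rule, and an example in which correct a priori information destroys strong convergence.

**Keywords:** Primal-dual algorithm, A priori information, Random projections, Strong convergence, Iteration complexity.

# Chapter 1. Introduction

## 1.1 State of the art and context

This work concerns the scheduling of projections in algorithms for the following problem.

**Problem 1.1** Let $\mathcal H$ and $\mathcal G$ be separable real Hilbert spaces, let $f\in\Gamma_0(\mathcal H)$ and $g\in\Gamma_0(\mathcal G)$, let $h:\mathcal H\to\mathbb R$ be convex with $\mu^{-1}$-Lipschitzian gradient, and let $L:\mathcal H\to\mathcal G$ be linear and bounded. Let $(I,\mathcal I,\nu)$ be a probability space and let $(C_i)_{i\in I}$ be nonempty closed convex subsets of $\mathcal H$, with projectors $P_i$ and distance functions $d_i$. Suppose that $i\mapsto P_ix$ is measurable for every $x$, and that
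$$\Phi(x):=\int d_i^2(x)\,\nu(di)\quad\text{vanishes exactly on}\quad C:=\bigcap_{i\in I}C_i. \tag{1.1}$$
The problem is to
$$\text{find }(x,u)\in C\times\mathcal G\ \text{ such that }\ -L^*u-\nabla h(x)\in\partial f(x)\ \text{ and }\ Lx\in\partial g^*(u). \tag{1.2}$$
Its solution set $Z$ is assumed to be nonempty.

For finitely many sets we take $\nu$ uniform, and (1.1) is automatic. In general, by separability, (1.1) holds after a $\nu$-null set of indices is discarded.

Fix $\tau,\gamma>0$ with $\tau\gamma\|L\|^2<1-\tau/(2\mu)$. The routine under study is
$$(\forall k\in\mathbb N)\quad\left\lfloor\begin{array}{l}
u^{k+1}=\operatorname{prox}_{\gamma g^*}(u^k+\gamma L\bar x^k)\\
p^{k+1}=\operatorname{prox}_{\tau f}\big(x^k-\tau(L^*u^{k+1}+\nabla h(x^k))\big)\\
x^{k+1}=Q_kp^{k+1}\\
\bar x^{k+1}=x^{k+1}+p^{k+1}-x^k,
\end{array}\right. \tag{1.3}$$
where $Q_k$ is built from the projectors $P_i$. The choice $Q_k=\mathrm{Id}$ gives the method of [11, 24], and a fixed projector gives that of [8].

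The thesis [23] proves almost sure weak convergence for two rules: a cyclic order with Bernoulli activations, and independent sampling. Its experiments show nearly equal performance for cyclic and independent projections. It closes by asking, among other things, which way of projecting is most efficient, whether the two rules can be unified, and how to handle continuous random variables. A unified weak convergence theorem for finitely many operators is given in [7], and weak convergence of random fixed point iterations with general laws is treated in [10].

Weak convergence does not show whether one rule is better than another. Even when $f=g=h=0$, the finer results have been obtained one method at a time.

- **Strong convergence.** For finitely many subspaces, it holds for quasi-periodic orders [20] and for almost every independent order [18], but not for all orders [15]. For symmetric convex sets, it holds for cyclic projections [9] and for remote projections [6].
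- **Counterexamples.** Strong convergence fails for alternating projections onto two convex sets [14, 17]. Failure for averaged projections required a separate argument [5].
- **Speed.** Cyclic and random orders have been compared mainly for linear systems [2, 19, 21, 22, 25]. In nonlinear problems, linear convergence is characterized by error bounds [16], but these determine the complexity only up to a square (Remark 3.6).

The objective of this work is to show that, for admissible rules (Definition 2.1), these questions have answers that do not depend on the rule.

Theorem 3.2 states that almost sure strong convergence from every starting point holds either for all admissible rules or for none. It also gives a criterion that mentions no rule. In particular, for any finite family of closed convex sets with a common point, cyclic projections converge in norm from every point if and only if averaged, greedy or independent uniform projections do. We are not aware of an earlier proof of this equivalence, even for two sets.

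Theorem 3.4 states that, instance by instance, all admissible rules have the same worst-case complexity over a ball of starting points, up to constants. One projection drawn from $\nu$ is as efficient as the average of all the projections, up to a factor independent of the sets and of their number. Between cyclic and independent projections onto $m$ sets, the factor is of order $m^2$, as in the worst case for hyperplanes [22].

Transferring asymptotic properties through almost-orbits is a known idea, used to compare semigroups with their discretizations [1, 13]. Lemma 1.4 is an elementary projection inequality, related for subspaces to the union bound of [12]. The new ingredient is Theorem 2.3. It bounds the distance between two trajectories by the *product* of their progress, so the bound is small as soon as either of them stalls.

The rest of this chapter gives a fixed point formulation of (1.3). Chapter 2 proves the comparison estimate, Chapter 3 the two invariance theorems, and Chapter 4 the applications.

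## 1.2 Notation

We follow [4]. The set $\Gamma_0(\mathcal H)$ consists of the proper lower semicontinuous convex functions on $\mathcal H$, and $g^*$ is the conjugate of $g$. We put $\varphi=\sqrt\Phi$, which is convex and 1-Lipschitz by Minkowski's inequality. The Dirac mass at $i$ is $\delta_i$. For a finite measure $w$ on $I$, set
$$Q_wz=z+\int(P_iz-z)\,w(di).$$
Thus $Q_{\delta_i}=P_i$, $Q_{\lambda\delta_i}$ is a relaxed projector, $Q_0=\mathrm{Id}$, and $Q_\nu=\int P_i\,\nu(di)$. The map $(i,z)\mapsto P_iz$ is jointly measurable, so $w$ and $z$ may be random. Relations involving conditional expectations hold almost surely.

A sequence is Fejér monotone with respect to a set if its distance to each point of the set is nonincreasing. If the set is nonempty, closed and convex, such a sequence converges weakly to a point of the set when all its weak cluster points belong to it. It converges in norm to a point of the set when its distance to the set tends to zero [4, Chapter 5].

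## 1.3 Alternative formulation and preliminaries

**Problem 1.2** Let $\mathcal K$ be a separable real Hilbert space, let $\kappa\in\,]0,1]$, and let $T:\mathcal K\to\mathcal K$ satisfy
$$(\forall z,z')\quad \|Tz-Tz'\|^2\le\|z-z'\|^2-\kappa\|(\mathrm{Id}-T)z-(\mathrm{Id}-T)z'\|^2. \tag{1.4}$$
Let $(C_i)_{i\in I}$, $\nu$, $\Phi$ and $C$ be as in Problem 1.1, with $C_i\subset\mathcal K$. Find a point of $\mathcal Z:=C\cap\operatorname{Fix}T$, which is assumed to be nonempty.

We write $\rho(z)=\operatorname{dist}(z,\mathcal Z)$. The case $T=\mathrm{Id}$, $\kappa=1$ is the convex feasibility problem. The next result shows that Problem 1.1 is another case. Its metric is a slight modification of the one in [7], and the computation is that of [23, Proposition 1.3], applied to two arbitrary points.

**Proposition 1.3** In the setting of Problem 1.1, set $c_0=1-\tau/(2\mu)$ and $c=(c_0+\tau\gamma\|L\|^2)/2$. Endow $\mathcal K=\mathcal H\times\mathcal G\times\mathcal H$ with
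$$\|(x,u,v)\|_{\mathcal K}^2=\|x\|^2+\tfrac\tau\gamma\|u\|^2+2\tau\langle Lv\mid u\rangle+c\|v\|^2,$$
and define $T(x,u,v)=(p,u^+,p-x)$, where
$$u^+=\operatorname{prox}_{\gamma g^*}(u+\gamma L(x+v)),\qquad p=\operatorname{prox}_{\tau f}(x-\tau(L^*u^++\nabla h(x))).$$
Then the following hold:

(i) $\|\cdot\|_{\mathcal K}$ is an equivalent Hilbert norm, and (1.4) holds with $\kappa$ depending only on $\tau/\mu$ and $\tau\gamma\|L\|^2$.

(ii) With the sets $C_i\times\mathcal G\times\mathcal H$, we have $\mathcal Z=Z\times\{0\}$. For $z^k=(x^k,u^k,\bar x^k-x^k)$, routine (1.3) reads $z^{k+1}=Q_kTz^k$, where $Q_k$ acts on the first component.

*Proof.* (i) Set $\vartheta=(\tau\gamma\|L\|^2/c)^{1/2}<1$. Then
$$2\tau|\langle Lv\mid u\rangle|\le\vartheta\big(c\|v\|^2+\tfrac\tau\gamma\|u\|^2\big), \tag{1.5}$$
which gives the first claim.

Now take two inputs. Let $z=(x,u,v)$ denote their difference, $z^+=(p,u^+,v^+)$ the difference of their images, and $\xi$ the difference of the two gradients of $h$. Note that $v^+=p-x$. Monotonicity of $\partial f$ and $\partial g^*$ gives
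$$\langle x-p-\tau L^*u^+-\tau\xi\mid p\rangle\ge0,\qquad\langle u-u^++\gamma L(x+v)\mid u^+\rangle\ge0.$$
Since $\nabla h$ is $\mu$-cocoercive,
$$-2\tau\langle\xi\mid p\rangle\le-2\tau\mu\|\xi\|^2+2\tau\|\xi\|\,\|v^+\|\le\tfrac{\tau}{2\mu}\|v^+\|^2.$$
Multiplying the two monotonicity inequalities by $2$ and $2\tau/\gamma$ and adding them, we obtain
$$\|z^+\|_{\mathcal K}^2\le\|z\|_{\mathcal K}^2-(c_0-c)\|v^+\|^2-\Big(c\|v\|^2-2\tau\langle Lv\mid u^+-u\rangle+\tfrac\tau\gamma\|u^+-u\|^2\Big).$$
Put $A=c\|v\|^2+\frac\tau\gamma\|u^+-u\|^2$. By (1.5), the last bracket is at least $(1-\vartheta)A$. By (1.5) and $c<1$, we also have $\|z^+-z\|_{\mathcal K}^2\le5\|v^+\|^2+4A$. Hence (1.4) holds with $\kappa=\min\{(c_0-c)/5,(1-\vartheta)/4\}$.

(ii) The first component is orthogonal to the other two. The projector onto $C_i\times\mathcal G\times\mathcal H$ is therefore $(x,u,v)\mapsto(P_ix,u,v)$, and the distance to this set is $d_i(x)$. A point is fixed by $T$ exactly when $v=0$ and the two inclusions in (1.2) hold. The last claim follows from $\bar x^{k+1}-x^{k+1}=p^{k+1}-x^k$. ∎

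From now on we work with Problem 1.2.

**Lemma 1.4** Let $\eta\in\,]0,2[$ and let $w_1,\dots,w_M$ be measures on $I$, each of mass at most $2-\eta$. Let $z_0\in\mathcal K$, set $z_l=Q_{w_l}z_{l-1}$, and put
$$w=\sum_{l=1}^Mw_l,\qquad a=\sum_{l=1}^M\int d_i^2(z_{l-1})\,w_l(di).$$
Then $\sum_{l}\|z_l-z_{l-1}\|\le\sqrt{2Ma}$ and, for every $y\in\mathcal K$,
$$\|z_M-y\|^2\le\|z_0-y\|^2-\eta a+2\Big(a\int d_i^2(y)\,w(di)\Big)^{1/2}. \tag{1.6}$$

*Proof.* For all $z$ and $y$, we have $\langle z-P_iz\mid P_iy-P_iz\rangle\le0$, and so
$$\langle z-P_iz\mid y-z\rangle\le d_i(z)d_i(y)-d_i^2(z). \tag{1.7}$$
Let $a_l$ be the $l$th term of $a$. The Cauchy–Schwarz inequality gives $\|z_l-z_{l-1}\|^2\le(2-\eta)a_l$, which yields the first claim. Expanding the square and using (1.7),
$$\|z_l-y\|^2\le\|z_{l-1}-y\|^2-\eta a_l+2\int d_i(z_{l-1})d_i(y)\,w_l(di).$$
Sum over $l$ and apply Cauchy–Schwarz again. ∎

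**Lemma 1.5** [3] Let $S$ be a nonexpansive operator on a Hilbert space such that $S(-z)=-Sz$ and $S^{k+1}z-S^kz\to0$ for every $z$. Then $(S^kz)_{k\in\mathbb N}$ converges in norm for every $z$.

# Chapter 2. Admissible activations and the mean iteration

In this chapter we compare every admissible rule with one deterministic iteration.

**Definition 2.1** A *rule* assigns to each starting point $z^0\in\mathcal K$ a filtration $(\mathcal F_k)_{k\in\mathbb N}$ and $\mathcal F_{k+1}$-measurable random measures $w_{k,1},\dots,w_{k,M}$ on $I$. It generates
$$y^k=Tz^k,\qquad z^{k+1}=Q_ky^k,\qquad Q_k=Q_{w_{k,M}}\cdots Q_{w_{k,1}}. \tag{2.1}$$
Put $w_k=\sum_lw_{k,l}$. The rule is *admissible* if there are $\eta\in\,]0,2[$, $\alpha,\beta>0$ and integers $M,N\ge1$, independent of $z^0$, such that the following hold for every $k$:

(A1) Each $w_{k,l}$ has mass at most $2-\eta$.

(A2) $\mathbb E\big(\int d_i^2(y)\,w_k(di)\mid\mathcal F_k\big)\le\beta\,\Phi(y)$ for every bounded $\mathcal F_k$-measurable $y$.

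(A3) $\mathbb E\big(\sum_{j=k}^{k+N-1}\int d_i^2(y^k)\,w_j(di)\mid\mathcal F_k\big)\ge\alpha\,\Phi(y^k)$.

Conditions (A2) and (A3) hold, for instance, if the conditional mean of $w_k$ is at most $\beta\nu$ and that of $w_k+\dots+w_{k+N-1}$ is at least $\alpha\nu$. To an admissible rule we attach the constants
$$\Lambda=\frac1\kappa+\frac{2M}\eta,\qquad\Lambda'=\Lambda\Big(2+\frac{10MN^3}\alpha\Big),\qquad K=2\sqrt{\beta/\eta}+2\sqrt{\Lambda'}\ \ge2. \tag{2.2}$$

The *mean rule* is $Q_k=Q_\nu$. It is admissible with $\eta=\alpha=\beta=M=N=1$, and it iterates the nonexpansive operator
$$S=Q_\nu T.$$

**Proposition 2.2** Consider an admissible rule. Let $a_k$ be the quantity $a$ of Lemma 1.4 for the passage from $y^k$ to $z^{k+1}$, and set $D_k=\kappa\|z^k-y^k\|^2+\eta a_k$. Then the following hold:

(i) Every realization of $(z^k)$ is Fejér monotone with respect to $\mathcal Z$, and
$$\rho^2(z^{k+1})\le\rho^2(z^k)-D_k,\qquad\|z^{k+1}-z^k\|^2\le\Lambda D_k.$$

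(ii) For all $r,n\in\mathbb N$,
$$\mathbb E\Big(\sum_{k=r}^{r+n-1}\Phi(z^{k+1})\,\Big|\,\mathcal F_r\Big)\le\Lambda'\Big(\rho^2(z^r)-\mathbb E\big(\rho^2(z^{r+n+N})\mid\mathcal F_r\big)\Big).$$

(iii) $(z^k)$ converges weakly almost surely to a $\mathcal Z$-valued random variable.

*Proof.* (i) Let $\hat z\in\mathcal Z$. By (1.4), and by (1.6) with $y=\hat z$,
$$\|z^{k+1}-\hat z\|^2\le\|z^k-\hat z\|^2-D_k.$$
Take the infimum over $\hat z$. The polygonal path from $z^k$ through $y^k$ and the intermediate points of $Q_k$ to $z^{k+1}$ has length at most
$$\|z^k-y^k\|+\sqrt{2Ma_k}\le\sqrt{\Lambda D_k}. \tag{2.3}$$

(ii) Put $\Delta_k=D_k+\dots+D_{k+N-1}$. Let $s$ be the input of any factor of $Q_k,\dots,Q_{k+N-1}$. By (2.3), $\|s-y^k\|^2\le N\Lambda\Delta_k$, and hence
$$d_i^2(y^k)\le2d_i^2(s)+2N\Lambda\Delta_k.$$
Integrate against the measure of that factor and sum over all the factors, whose total mass is at most $2MN$. This gives
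$$\sum_{j=k}^{k+N-1}\int d_i^2(y^k)\,w_j(di)\le\Big(\frac2\eta+4MN^2\Lambda\Big)\Delta_k\le5MN^2\Lambda\Delta_k.$$
By (A3), $\alpha\Phi(y^k)\le5MN^2\Lambda\,\mathbb E(\Delta_k\mid\mathcal F_k)$. By (2.3), $\Phi(z^{k+1})\le2\Phi(y^k)+2\Lambda D_k$. Now sum over $k$, note that each $D_j$ occurs in at most $N$ of the $\Delta_k$, and use (i).

(iii) By (i) and (ii), $z^k-Tz^k\to0$ and $\Phi(z^k)\to0$ almost surely. The operator $\mathrm{Id}-T$ is demiclosed and $\Phi$ is weakly lower semicontinuous, so every weak cluster point lies in $\mathcal Z$. The conclusion follows from Fejér monotonicity. The limit is measurable because $\mathcal K$ is separable. ∎

**Theorem 2.3** For every admissible rule and all $r,n\in\mathbb N$,
$$\mathbb E\Big(\max_{k\le n}\|z^{r+k}-S^kz^r\|^2\,\Big|\,\mathcal F_r\Big)\le K\sqrt{\widetilde\Pi\,\Pi}, \tag{2.4}$$
where
$$\widetilde\Pi=\rho^2(z^r)-\rho^2(S^nz^r),\qquad\Pi=\rho^2(z^r)-\mathbb E\big(\rho^2(z^{r+n+N})\mid\mathcal F_r\big).$$

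*Proof.* For $k\ge r$, put $\tilde z^k=S^{k-r}z^r$ and $\tilde y^k=T\tilde z^k$. These vectors are bounded and $\mathcal F_r$-measurable. Put also $b_k=\int d_i^2(\tilde y^k)\,w_k(di)$.

We move the two trajectories one after the other. Since $T$ is nonexpansive, $\|y^k-\tilde y^k\|\le\|z^k-\tilde z^k\|$. Applying (1.6) to $Q_k$, with $y=\tilde y^k$, gives
$$\|z^{k+1}-\tilde y^k\|^2\le\|z^k-\tilde z^k\|^2+2\sqrt{a_kb_k}.$$
Applying (1.6) to $Q_\nu$ at $\tilde y^k$, with $y=z^{k+1}$, gives
$$\|\tilde z^{k+1}-z^{k+1}\|^2\le\|\tilde y^k-z^{k+1}\|^2+2\sqrt{\Phi(\tilde y^k)\,\Phi(z^{k+1})}.$$
Since $\tilde z^r=z^r$, we deduce that
$$\max_{k\le n}\|z^{r+k}-\tilde z^{r+k}\|^2\le2\sum_k\sqrt{a_kb_k}+2\sum_k\sqrt{\Phi(\tilde y^k)\,\Phi(z^{k+1})}, \tag{2.5}$$
where the sums run over $r\le k<r+n$.

Proposition 2.2(i) for the mean rule gives $\sum_k\Phi(\tilde y^k)\le\widetilde\Pi$. Then (A2) gives $\mathbb E(\sum_kb_k\mid\mathcal F_r)\le\beta\widetilde\Pi$. Proposition 2.2 for the given rule yields
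$$\mathbb E\Big(\sum_ka_k\,\Big|\,\mathcal F_r\Big)\le\frac\Pi\eta,\qquad\mathbb E\Big(\sum_k\Phi(z^{k+1})\,\Big|\,\mathcal F_r\Big)\le\Lambda'\Pi.$$
Take conditional expectations in (2.5) and apply the Cauchy–Schwarz inequality. ∎

**Remark 2.4** The following rules are admissible. In items 2 to 5, $I=\{1,\dots,m\}$ and $\nu$ is uniform, so that (A2) always holds with $\beta=2Mm$.

1. **Independent sampling from any law.** Take $w_k=\delta_{i_k}$, with $(i_k)$ independent of law $\nu$. Then $\eta=\alpha=\beta=M=N=1$ and $K\le14/\sqrt\kappa$.
2. **Cyclic and Bernoulli activations.** Take $w_k=\epsilon_k\delta_{i_k}$. Here $(i_k)$ is deterministic and visits every index in each window of length $N$, and the $\epsilon_k$ are independent with values in $[0,2-\eta]$ and $\inf_k\mathbb E\epsilon_k>0$. Then $\alpha=m\inf_k\mathbb E\epsilon_k$. This contains [23, Theorem 2.1] and allows continuous $\epsilon_k$. For plain cyclic projections, $K=O(m/\sqrt\kappa)$.
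3. **Other random orders.** These include independent sampling with probabilities bounded below [23, Theorem 3.1], random reshuffling ($N=2m$), and irreducible Markov chains ($N=m$).
4. **Greedy projections.** Projecting onto a set farthest from $y^k$ gives $N=\alpha=1$.
5. **Blocks.** Each $Q_k$ may be a product of up to $M$ projectors, with every index used in each window of length $N$, surely or with conditional probability bounded below. The projector onto an intersection of half-spaces with mutually orthogonal normals, used in the experiments of [23], is such a product.

# Chapter 3. Strong convergence and complexity of admissible rules

In this chapter we derive the two invariance theorems from (2.4).

## 3.1 Strong convergence

The following notion involves only $T$ and $\varphi$.

**Definition 3.1** A sequence $(z^k)$ in $\mathcal K$ is a *quasi-trajectory* if there are numbers $s_k\ge0$ with $\sum_ks_k^2<\infty$ such that, for every $k$,
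$$\varphi(Tz^k)\le s_k\quad\text{and}\quad(\forall y\in\mathcal K)\ \ \langle Tz^k-z^{k+1}\mid y-Tz^k\rangle\le s_k\big(s_k+\varphi(y)\big). \tag{3.1}$$

This class does not change if $\varphi$ is replaced by $\varphi'$ with $\varphi/c\le\varphi'\le c\varphi$, where $c\ge1$. It suffices to replace $s_k$ by $cs_k$.

**Theorem 3.2** In the setting of Problem 1.2, the following are equivalent:

(i) Some admissible rule converges in norm almost surely from every starting point.

(ii) Every admissible rule converges in norm almost surely from every starting point.

(iii) $(S^kz)_{k\in\mathbb N}$ converges in norm for every $z\in\mathcal K$.

(iv) Every quasi-trajectory converges in norm.

Suppose that these properties fail, and let $K_0>0$ and $\varepsilon\in\,]0,1[$. Then there is a nonempty open set $U\subset\mathcal K$ such that every admissible rule with $K\le K_0$, started anywhere in $U$, converges weakly but not in norm with probability at least $1-\varepsilon$.

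*Proof.* Set $\ell(z)=\lim_k\rho(S^kz)$. The function $\ell$ is 1-Lipschitz and satisfies $\ell\circ S=\ell$ and $\ell\le\rho$. By Proposition 2.2, (iii) is equivalent to $\ell\equiv0$. The implication (ii) ⇒ (i) is clear.

(iii) ⇒ (ii). Fix an admissible rule and $z^0$. Set
$$\rho_\infty=\lim_k\rho(z^k),\qquad X_r=\sup_k\|z^{r+k}-S^kz^r\|.$$
Since $\ell(z^r)=0$, we have $\rho_\infty\le X_r$. Let $n\to\infty$ in (2.4), use $\widetilde\Pi\le\rho^2(z^0)$, and take expectations. Jensen's inequality gives
$$\mathbb E\rho_\infty^2\le\mathbb EX_r^2\le K\rho(z^0)\big(\mathbb E\rho^2(z^r)-\mathbb E\rho_\infty^2\big)^{1/2}.$$
By dominated convergence, the right-hand side tends to $0$ as $r\to\infty$. Thus $\rho_\infty=0$ almost surely, and Fejér monotonicity gives norm convergence.

We next prove the last assertion under the assumption that (iii) fails. This also proves (i) ⇒ (iii). Choose $\bar z$ with $\ell(\bar z)>0$ and consider the open set
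$$U=\Big\{z\in\mathcal K\ \Big|\ K_0\,\rho(z)\big(\rho^2(z)-\ell^2(z)\big)^{1/2}<\varepsilon\,\ell^2(z)\Big\}.$$
It contains $S^r\bar z$ for large $r$, because $\rho(S^r\bar z)\to\ell(\bar z)=\ell(S^r\bar z)$.

Let $z^0\in U$ and $K\le K_0$. Using (2.4) with $r=0$ and $\Pi\le\rho^2(z^0)$, we get $\mathbb EX_0^2<\varepsilon\ell^2(z^0)$. By Markov's inequality, $X_0<\ell(z^0)$ with probability at least $1-\varepsilon$. On this event,
$$(\forall k\in\mathbb N)\quad\rho(z^k)\ge\ell(z^0)-X_0>0.$$
The weak limit belongs to $\mathcal Z$, so the convergence is not strong.

(iv) ⇒ (iii). By (1.7) and Cauchy–Schwarz, an orbit of $S$ satisfies (3.1) with $s_k=\varphi(Tz^k)$. These numbers are square summable by Proposition 2.2(i).

(iii) ⇒ (iv). Let $(z^k)$ be a quasi-trajectory, and set $y^k=Tz^k$ and $q^k=y^k-z^{k+1}$. Taking $y=y^k+\lambda q^k$ in (3.1) and letting $\lambda\to\infty$ gives $\|q^k\|\le s_k$. Hence $\varphi(z^{k+1})\le2s_k$.

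Fix $r$ and, for $k\ge r$, set $\tilde z^k=S^{k-r}z^r$ and $\tilde y^k=T\tilde z^k$. By (3.1) and the nonexpansiveness of $T$,
$$\|z^{k+1}-\tilde y^k\|^2\le\|z^k-\tilde z^k\|^2+3s_k^2+2s_k\varphi(\tilde y^k).$$
By (1.6) for $Q_\nu$,
$$\|\tilde z^{k+1}-z^{k+1}\|^2\le\|\tilde y^k-z^{k+1}\|^2-\varphi^2(\tilde y^k)+4s_k\varphi(\tilde y^k).$$
Since $3s^2+6s\varphi-\varphi^2\le12s^2$, we obtain
$$\sup_{k\ge r}\|z^k-\tilde z^k\|^2\le12\sum_{k\ge r}s_k^2.$$
Each sequence $(\tilde z^k)$ converges in norm, and the right-hand side tends to $0$ as $r\to\infty$. Therefore $(z^k)$ is a Cauchy sequence. ∎

**Remark 3.3**

1. **Primal-dual method.** A starting point of (1.3) is a triple $(x^0,u^0,\bar x^0)$. The theorem remains true if one requires $\bar x^0=x^0$, as in [23], because $U$ contains such points. Indeed, the third component of $S^r\bar z$ tends to $0$. After replacing it by $0$, both $\rho$ and $\ell$ still tend to $\ell(\bar z)$.
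2. **Projection methods.** Take $T=\mathrm{Id}$ and finitely many sets with a common point. Norm convergence of cyclic projections from every starting point does not depend on their order. It is equivalent to the same property for averaged projections with any positive weights, and for every rule in Remark 2.4 whose hypotheses are taken with $\nu$ uniform.

## 3.2 Complexity

Let $B$ be a closed ball centered at a point of $\mathcal Z$. By Fejér monotonicity, trajectories started in $B$ stay in $B$. We write $\mathbb E_\sigma$ for the expectation under a rule $\sigma$.

**Theorem 3.4** Let $\sigma$ and $\sigma'$ be admissible rules with constants $K$ and $K'$, and let $N'$ be the window length of $\sigma'$. Suppose that $n\ge1$ and $\varepsilon\ge0$ satisfy
$$(\forall z^0\in B)\quad\mathbb E_\sigma\rho^2(z^n)\le\tfrac14\max\{\rho^2(z^0),\varepsilon^2\}, \tag{3.2}$$
and set $n^*=(16K')^2\big((2(16K)^2+1)n+N'\big)$. Then, for every $z^0\in B$ and all $r,k\in\mathbb N$,
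$$\mathbb E_{\sigma'}\rho^2(z^{r+k})\le2e^{-k/n^*}\,\mathbb E_{\sigma'}\rho^2(z^r)+4\varepsilon^2. \tag{3.3}$$

*Proof.* Put $\theta=(16K)^{-2}$ and $\theta'=(16K')^{-2}$. Both are smaller than $7/16$.

We first pass from $\sigma$ to the mean rule. We claim that
$$z\in B\ \text{ and }\ \rho(z)\ge\varepsilon\quad\Longrightarrow\quad\rho^2(S^nz)\le(1-\theta)\rho^2(z). \tag{3.4}$$
Suppose that this fails at $z$, and run $\sigma$ from $z^0=z$. In (2.4) we have $\widetilde\Pi<\theta\rho^2(z)$ and $\Pi\le\rho^2(z)$, so
$$\mathbb E_\sigma\|z^n-S^nz\|^2\le\rho^2(z)/16.$$
By (3.2) and Minkowski's inequality, $\rho(S^nz)\le\frac12\rho(z)+\frac14\rho(z)$. This contradicts the failure of (3.4), since $9/16\le1-\theta$.

Set $J=\lceil2/\theta\rceil$, so that $(1-\theta)^J\le1/4$. Since $\rho$ is nonincreasing along orbits, (3.4) yields
$$(\forall z\in B)\quad\rho(S^{Jn}z)\le\max\{\rho(z)/2,\varepsilon\}. \tag{3.5}$$

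We now pass from the mean rule to $\sigma'$. Put $n'=Jn+N'$ and consider the $\mathcal F_r$-measurable event on which
$$\rho(z^r)\ge2\varepsilon\quad\text{and}\quad\mathbb E_{\sigma'}\big(\rho^2(z^{r+n'})\mid\mathcal F_r\big)>(1-\theta')\rho^2(z^r).$$
On this event, (2.4) with horizon $Jn$ has $\Pi<\theta'\rho^2(z^r)$ and $\widetilde\Pi\le\rho^2(z^r)$. Therefore
$$\mathbb E_{\sigma'}\big(\|z^{r+Jn}-S^{Jn}z^r\|^2\mid\mathcal F_r\big)\le\rho^2(z^r)/16.$$
Together with (3.5) and the monotonicity of $\rho(z^k)$, this gives
$$\mathbb E_{\sigma'}\big(\rho^2(z^{r+n'})\mid\mathcal F_r\big)\le\tfrac9{16}\rho^2(z^r).$$
Hence the event is null. On $\{\rho(z^r)<2\varepsilon\}$ we use monotonicity alone. In all cases,
$$\mathbb E_{\sigma'}\big(\rho^2(z^{r+n'})\mid\mathcal F_r\big)\le(1-\theta')\rho^2(z^r)+4\theta'\varepsilon^2.$$
Iterate this $\lfloor k/n'\rfloor$ times. The result follows from $(1-\theta')^{\lfloor k/n'\rfloor}\le2e^{-\theta'k/n'}$ and $n'/\theta'\le n^*$. ∎

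Define the worst-case error and the halving time of a rule on $B$ by
$$e_\sigma(n)=\sup_{z^0\in B}\big(\mathbb E_\sigma\rho^2(z^n)\big)^{1/2},$$
$$n_\sigma=\inf\big\{n\ge1\ \big|\ (\forall z^0\in B)\ \ \mathbb E_\sigma\rho^2(z^n)\le\rho^2(z^0)/4\big\}.$$

**Corollary 3.5** Let $\sigma$ and $\sigma'$ be admissible rules as in Theorem 3.4, and put $\Theta=(16K')^2(2(16K)^2+1+N')$. Then the following hold:

(i) $n_{\sigma'}\le3\Theta\,n_\sigma$. If $n_\sigma$ is finite, then $\sigma'$ converges linearly in mean square on $B$.

(ii) $e_\sigma(n)\to0$ if and only if $e_{\sigma'}(n)\to0$.

(iii) For every $s>0$, $e_\sigma(n)=O(n^{-s})$ if and only if $e_{\sigma'}(n)=O(n^{-s})$.

*Proof.* Note that $n^*\le\Theta n$. For (i), take $\varepsilon=0$, $n=n_\sigma$ and $r=0$ in (3.3). The choice $k=\lceil n^*\ln8\rceil\le3n^*$ halves the distance.

For (ii) and (iii), it suffices by symmetry to prove one implication. Condition (3.2) holds with $\varepsilon=2e_\sigma(n)$, so
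$$e_{\sigma'}^2(r+k)\le2e^{-k/(\Theta n)}e_{\sigma'}^2(r)+16e_\sigma^2(n).$$
Letting $k\to\infty$ and then $n\to\infty$ proves (ii).

For (iii), choose an integer $q$ with $2e^{-q/\Theta}\le4^{-s}/2$, and take $n=2^j$ and $r=k=qn$. The numbers $b_j=4^{js}e_{\sigma'}^2(q2^j)$ satisfy
$$b_{j+1}\le\tfrac12b_j+16\cdot4^{(j+1)s}e_\sigma^2(2^j).$$
They are therefore bounded. Since $e_{\sigma'}$ is nonincreasing, (iii) follows. ∎

**Remark 3.6**

1. **One projection against all of them.** Between independent sampling from $\nu$ and the mean rule, $\Theta=O(\kappa^{-2})$ in both directions, whatever the family $(C_i)_{i\in I}$ is.

2. **Cyclic against independent projections.** For $m$ sets, Theorem 3.4 and Remark 2.4 give
$$n_{\rm cyc}=O\big(m^2\kappa^{-2}(n_{\rm ind}+m)\big),\qquad n_{\rm ind}=O\big(m^2\kappa^{-2}n_{\rm cyc}\big).$$
For Kaczmarz's method, the cyclic order can be slower by a factor of order $m^2$ [22]. The dependence of $\Theta$ on the rules is thus unavoidable.

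3. **Error bounds.** An error bound $\rho(z)\le c(\|z-Tz\|+\varphi(z))$ does not determine the halving time. The operator $T=(1-1/c)\mathrm{Id}$ without sets has halving time of order $c$. Two lines at angle $1/c$, with $T=\mathrm{Id}$, give order $c^2$. Corollary 3.5 shows that, on a given instance, all admissible rules have the same order.

4. **Feasibility problems.** If $T=\mathrm{Id}$, one direction holds with an absolute constant. Suppose that $b$ unrelaxed projections, arranged in complete sweeps of arbitrary orders, halve the distance from every $z^0\in B$. Then (1.6) with $y=z^0$ gives
$$\rho^2(z^0)/4\le\mathbb E\|z^b-z^0\|^2\le b\,\Phi(z^0).$$
By Proposition 2.2(i), independent sampling then satisfies $\mathbb E\rho^2(z^k)\le(1-\frac1{4b})^k\rho^2(z^0)$ on $B$.

# Chapter 4. Application to symmetric problems and to Hundal's example

Theorem 3.2 reduces strong convergence to whichever rule or quasi-trajectory is easiest to analyze. In this chapter we use it in both directions.

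## 4.1 Symmetric and affine problems

**Corollary 4.1** In the setting of Problem 1.2, suppose that there are $\hat z\in\mathcal Z$ and $c>0$ such that
$$(\forall z\in\mathcal K)\quad T(2\hat z-z)=2\hat z-Tz\quad\text{and}\quad\Phi(2\hat z-z)\le c\,\Phi(z).$$
Then every admissible rule converges in norm almost surely from every starting point.

*Proof.* After a translation, $\hat z=0$. The assumption on $\Phi$ gives $C=-C$. Consider the family formed by the sets $C_i$ and $-C_i$, each half carrying the measure $\nu/2$. It defines an instance of Problem 1.2 with the same $\mathcal Z$ and with
$$\Phi'(z)=\tfrac12\big(\Phi(z)+\Phi(-z)\big).$$
Since $\Phi/2\le\Phi'\le(1+c)\Phi/2$, the two instances have the same quasi-trajectories.

The mean operator of the new instance is $S'z=\frac12(Q_\nu Tz-Q_\nu(-Tz))$. It is odd and nonexpansive, and $S'^{\,k+1}z-S'^{\,k}z\to0$ by Proposition 2.2(i). By Lemma 1.5, its orbits converge in norm. Apply Theorem 3.2, first to the new instance and then to the original one. ∎

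**Remark 4.2** Corollary 4.1 covers the following situations.

1. **Linear-quadratic problems.** Suppose that $\partial f$, $\partial g$ and $\nabla h$ have affine graphs and that the $C_i$ are affine subspaces. Then $T$ is affine and $\Phi$ is symmetric about every solution. Hence (1.3) converges in norm almost surely for every admissible rule, including both algorithms of [23].
2. **Even problems.** The same conclusion holds if $f$, $g$ and $h$ are even and $C_i=-C_i$ for every $i$. In particular, independent projections onto symmetric convex sets converge in norm almost surely, for an arbitrary law. The finite subspace cases in [18, 20] are also recovered.
3. **Symmetry of the family alone.** The individual sets need not be symmetric. For example, alternating projections between $C_1$ and $-C_1$ converge in norm for every closed convex set $C_1$ containing $0$.

## 4.2 Hundal's example for every admissible rule

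The sets below are those of Hundal [14, 17], up to a constant in the exponent. Only the proof and the range of rules are new.

Let $(e_n)_{n\ge0}$ be the canonical basis of $\ell^2$. For $n\ge1$ and $t\in[n,n+1]$, set
$$\omega(t)=\cos\tfrac{\pi(t-n)}2\,e_n+\sin\tfrac{\pi(t-n)}2\,e_{n+1},\qquad\psi(t)=e^{-t^3}.$$
Let $C_1=\{e_0\}^\perp$, and let $C_2$ be the closed convex cone generated by $\{\omega(t)+\psi(t)e_0\mid t\ge1\}$.

**Corollary 4.3** For these two sets and $T=\mathrm{Id}$, the equivalent properties of Theorem 3.2 fail.

*Proof.* We construct a quasi-trajectory that does not converge in norm. Let $t_0=1$. By the intermediate value theorem, we can choose $t_{k+1}>t_k$ such that
$$t_{k+1}-t_k=t_{k+1}^2\psi^2(t_{k+1}).$$
Then $t_k\to\infty$, since otherwise these increments would be bounded away from zero. Moreover,
$$\sum_k\psi^2(t_{k+1})=\sum_k\frac{t_{k+1}-t_k}{t_{k+1}^2}\le\int_1^\infty\frac{dt}{t^2}=1.$$
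The unit vectors $z^k=\omega(t_k)$ converge weakly to $0$, so they do not converge in norm. We verify (3.1) with $s_k=9\psi(t_k)$.

First, $z^k\in C_1$ and $d_2(z^k)\le\psi(t_k)$, so $\varphi(z^k)\le s_k$.

Next, write $t=t_k$, $t'=t_{k+1}$ and $q=z^k-z^{k+1}$. At every noninteger $r$, we have $\|\omega'(r)\|=\pi/2$ and $\langle\omega'(r)\mid\omega(r)\rangle=0$. For $s\ge r$, direct inspection gives $\langle\omega'(r)\mid\omega(s)\rangle\ge0$. For $s<r$,
$$-\langle\omega'(r)\mid\omega(s)\rangle=\langle\omega'(r)\mid\omega(r)-\omega(s)\rangle\le\tfrac{\pi^2}4(r-s).$$
Integrating over $r\in[t,t']$, we obtain
$$(\forall s\ge1)\quad\langle q\mid\omega(s)\rangle\le\tfrac{\pi^2}4\,(t'-t)(t'-s)_+.$$
For $1\le s\le t'$, we have $t'^3-s^3\ge t'^2(t'-s)$, and hence $\psi(s)\ge\psi(t')\,t'^2(t'-s)$. By the choice of $t'$,
$$(\forall s\ge1)\quad\langle q\mid\omega(s)\rangle\le\lambda\,\psi(s),\qquad\text{where }\lambda=\tfrac{\pi^2}4\psi(t').$$
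Thus $q-\lambda e_0$ belongs to the polar cone of $C_2$. Also, $\|q\|\le\frac\pi2(t'-t)\le\frac\pi2\psi(t')$, because $t'^2\psi(t')\le1$. For every $y$, it follows that
$$\langle q\mid y\rangle\le\|q-\lambda e_0\|\,d_2(y)+\lambda\,d_1(y)\le2(\|q\|+\lambda)\,\varphi(y)\le s_k\varphi(y).$$
Finally, $\langle q\mid z^k\rangle=1-\langle z^{k+1}\mid z^k\rangle\ge0$, and (3.1) follows. ∎

## 4.3 Correct information can destroy strong convergence

**Corollary 4.4** There is an instance of Problem 1.1 with two sets, and there are step sizes $\tau$ and $\gamma$, such that the following hold:

(i) The minimizer of $f+g\circ L+h$ is unique and belongs to both sets.

(ii) Routine (1.3) with $Q_k=\mathrm{Id}$ converges in norm from every starting point.

(iii) Every admissible rule fails to converge in norm, with positive probability, from some starting point.

*Proof.* Take the sets of Corollary 4.3 and an orbit $y^k=Q_\nu^ky^0$ that converges weakly but not in norm. Translate the sets so that its weak limit is $0\in C_1\cap C_2$. Then $\|y^k\|$ decreases to some $R>0$.

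For $j\ge0$ and $n\ge1$, the series $\sum_k(|y^k_j|-1/n)_+^2$ has finitely many nonzero terms. We can therefore choose numbers $c_{j,n}>0$, with sum at most $1$, such that
$$h(x)=\tfrac12\sum_{j,n}c_{j,n}\big(|x_j|-1/n\big)_+^2\qquad\text{satisfies}\qquad\sum_kh(y^k)\le R^2/8.$$
The function $h$ is convex and even, has a 1-Lipschitzian gradient, and vanishes only at $0$. Take $f=g=0$, $L=\mathrm{Id}$, $\mu=\tau=1$ and $\gamma=1/4$. Then (i) holds. Item (ii) follows from Corollary 4.1, applied with the single set $\mathcal H$.

In (1.3) we have $u^k=0$ for $k\ge1$, so the mean rule reads $x^{k+1}=Q_\nu(x^k-\nabla h(x^k))$. Start it at $x^0=y^0$. Nonexpansiveness of $Q_\nu$, convexity of $h$ and the inequality $\|\nabla h\|^2\le2h$ give
$$\|x^{k+1}-y^{k+1}\|^2\le\|x^k-\nabla h(x^k)-y^k\|^2\le\|x^k-y^k\|^2+2h(y^k).$$
Hence $\|x^k-y^k\|\le R/2$ and $\|x^k\|\ge R/2$ for every $k$. The only possible limit is $0$, so the mean rule does not converge in norm. Theorem 3.2 yields (iii). ∎

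**Remark 4.5** Neither frequency condition can be removed from Theorem 3.2. In Corollary 4.4, the rule $Q_k=\mathrm{Id}$ satisfies (A1) and (A2) and always converges in norm. In Corollary 4.3, add $C_1\cap C_2$ to the family as an index of $\nu$-measure zero. Projecting onto it satisfies (A1) and (A3) and terminates in one step.

# Chapter 5. Conclusions and future work

We have shown that, among admissible rules, the order and the randomness of the projections do not decide whether (1.3) converges in norm from every starting point. They change its worst-case halving time by at most a factor that does not depend on the instance, once the rules and step-size margins are fixed. Within this class, this answers the efficiency question of [23] up to constants. Definition 2.1 contains both algorithms of [23], together with their versions driven by continuous random variables.

The results have three limits. They concern all starting points, or all points of a ball, and make no claim of equivalence from one prescribed point. The numerical constants are not optimized, so the theorems do not rank rules whose speeds differ by a few percent. Finally, the solution set is assumed to be nonempty.

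The following questions remain open here:

(a) What is the best factor by which independent sampling can be slower than cyclic projections when $T\ne\mathrm{Id}$?

(b) If the projectors are replaced by general averaged operators, can strong convergence depend on their activation probabilities?

(c) Does an invariance principle hold for extrapolated projections, whose relaxations are unbounded?
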